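# On pointwise conditions for the sufficiency of the maximum principle in multiobjective control problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider nonsmooth multiobjective control problems with state constraints. Every extremal is shown to be Pareto optimal when one scalar function of finitely many variables satisfies certain pointwise inequalities involving only the data. The main result is the converse. Under integrable growth and Lipschitz bounds, uniform in the control, and a closedness and convexity assumption on the Hamiltonian system, such a function exists whenever the maximum principle is sufficient. Neither normality nor positivity of the weights is required. The characterization extends to free time problems with Lipschitz time dependence and a constant control set. For controls of bounded variation, a version holds under continuity and local bounds, with no convexity. For measurable controls, neither the convexity nor the growth bound can be omitted: the costs for which the principle is sufficient may then form a non-analytic set.

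**Keywords** Optimal control · Sufficient conditions · Generalized convexity · State constraints · Free time

## 1 Opening words

The aim of this work is to characterize, by pointwise conditions on the data, the multiobjective control problems in which every process satisfying the maximum principle is Pareto optimal.

The classical sufficient conditions, such as those of Mangasarian [13], are pointwise convexity assumptions, and they are far from necessary. In mathematical programming, Hanson [9] replaced convexity by invexity, and Martin [14] found a variant that is equivalent to the sufficiency of the Kuhn–Tucker conditions. The analogous notion for the maximum principle, MP-pseudoinvexity, is due to de Oliveira, Silva and Rojas-Medar [8]. It was extended by de Oliveira and Silva to nonsmooth problems with one objective [4] and with several objectives [5]. The main theorem of [5] states that a fixed time problem without state constraints is MP-pseudoinvex exactly when all its extremals are Pareto optimal. Free time problems with state constraints are left there for future research. Criteria of the same type were later given for infinite horizon problems [6] and for state constrained problems [7].

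These criteria are conditions on processes. They ask for a pair of functions of time for each dominated process and each multiplier, or linearization, along it. After an integration by parts, Definition 2 of [5] says that the maximum condition fails along every dominated process. To verify it one has to examine an infinite dimensional set of solutions of the control system.

Here this family of conditions is replaced by the existence of a single function $W$ of finitely many variables, which we call a kernel. It is subject to pointwise inequalities in which no process appears. We prove the following.

1. A suitable kernel implies that all extremals are Pareto optimal, with state constraints and without convexity (Theorem 1).
2. The converse holds under the bounds (H3) and the closedness and convexity hypothesis (H4) below. The data may be Lipschitz in the state, the dynamics measurable in time, and the extremals abnormal. The kernel is nevertheless smooth in all variables but time, and it does not depend on the objectives (Theorem 2 and Corollary 1).
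3. Under the same hypotheses, the equivalence holds for free time problems with state constraints, Lipschitz time dependence and a constant control set (Theorem 3).
4. Under the continuity and local bounds (H5), it holds for arbitrary closed control sets within the class of controls of bounded variation (Theorem 4).
5. For measurable controls, if either (H3) or (H4) is dropped, sufficiency cannot be characterized by Borel conditions on a certificate taken from any Polish space (Theorem 5).

The method has several antecedents. Smooth subsolutions certify the optimality of a given process in the work of Krotov [11], and Vinter [16] proved a duality theorem for them. We apply this idea to the system formed by a competitor, a candidate and its adjoint arc, so as to treat all extremals at once. A kernel is then a barrier function for that system. Converse theorems for barrier and Lyapunov functions are given by Ratschan [15], Maghenem and Sanfelice [12], and Bernard and Suhr [2]. Our scheme of perturbing the dynamics, mollifying and summing is that of converse Lyapunov theory; see Clarke, Ledyaev and Stern [3]. Our system is measurable in time, is driven by a measure with no a priori bound, and carries a running cost, so we prove the required converse in full.

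Section 2 contains the problem and the hypotheses. The results above are proved in Sect. 3. Section 4 deals with MP-invexity and scalarization.

## 2 Preliminaries

### 2.1 Notation

Inequalities between vectors are componentwise, and $v\lneqq w$ means $v\le w$ and $v\ne w$. The closed unit ball is $B$, and $a^+=\max\{a,0\}$. The Lebesgue and Borel $\sigma$-algebras are $\mathcal L$ and $\mathcal B$. Unless they are written as differentials of vector functions, measures are finite nonnegative Borel measures, and $\|\mu\|$ is the total mass of $\mu$.

### 2.2 Basic definitions

We write $\partial$ for the limiting subdifferential and $N_C$ for the limiting normal cone; see [17]. Let $h(t,x)$ be continuous, and Lipschitz in $x$ on bounded sets uniformly in $t$. We put
$$\partial_x^>h(t,x)=\operatorname{co}\{\lim\gamma_i:\ \gamma_i\in\partial_xh(t_i,x_i),\ (t_i,x_i)\to(t,x),\ h(t_i,x_i)>0\}.$$
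This multifunction has a closed graph and convex values, and is bounded on bounded sets. It is empty where $h<0$.

A function $W:[S,T]\times\mathbb R^N\to\mathbb R$ is called *regular* if $W$ and its gradient $W_z$ are continuous and
$$W(t,z)=W(S,z)+\int_S^tW_t(s,z)\,ds,$$
where $W_t$ is measurable in $t$, continuous in $z$, and $\sup_{|z|\le R}|W_t(\cdot,z)|$ is integrable for every $R$.

### 2.3 The multiobjective optimal control problem

Let $S<T$. Problem (MCP) is
$$\begin{aligned}
\text{minimize }\ &g(x(S),x(T))\\
\text{subject to }\ &\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e.},\\
&h(t,x(t))\le0\ \text{ for all }t\in[S,T],\qquad (x(S),x(T))\in C.
\end{aligned}$$
Here $x(t)\in\mathbb R^n$, $\emptyset\ne U(t)\subset\mathbb R^r$, $g$ takes values in $\mathbb R^k$, and $h$ is scalar. The problem of [5] corresponds to $h\equiv-1$.

A *process* consists of a measurable control and an absolutely continuous solution of the differential equation. It is *feasible* if it satisfies the remaining constraints. A feasible $(x,u)$ *dominates* a feasible $(\bar x,\bar u)$ if $g(x(S),x(T))\lneqq g(\bar x(S),\bar x(T))$. Undominated feasible processes are *Pareto optimal*.

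We set
$$\mathcal H(t,x,p,u)=p\cdot f(t,x,u),\qquad H(t,x,p)=\sup_{u\in U(t)}\mathcal H(t,x,p,u),\qquad E=H-\mathcal H,$$
$$V(t,x,p)=\{(f(t,x,u),\zeta):\ u\in U(t),\ \zeta\in\operatorname{co}\partial_x\mathcal H(t,x,p,u)\}.$$

### 2.4 Hypotheses

The first two hypotheses are always in force.

**(H1)** The functions $f(\cdot,x,\cdot)$ and the graph of $U$ are $\mathcal L\times\mathcal B$ measurable, and $f(t,\cdot,u)$ is locally Lipschitz.

**(H2)** The set $C$ is closed and $g$ is locally Lipschitz. The function $h$ is continuous, and Lipschitz in $x$ on bounded sets uniformly in $t$.

The next two are assumed only where stated.

**(H3)** There are integrable functions $c$ and $k_R$, $R>0$, such that, for a.e. $t$ and all $u\in U(t)$, one has $|f(t,x,u)|\le c(t)(1+|x|)$ and $f(t,\cdot,u)$ is $k_R(t)$-Lipschitz on $RB$.

**(H4)** For a.e. $t$, the multifunction $V(t,\cdot,\cdot)$ has a closed graph, and the sets
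$$\{(v,\zeta)\in V(t,x,p):\ p\cdot v=H(t,x,p)\}$$
are convex.

Taking $p=0$ in (H4) shows that $x\mapsto f(t,x,U(t))$ has a closed graph and convex values.

Hypothesis (H4) holds, with $V$ itself convex valued, if $f=f_0(t,x)+F(t,x)u$, where $f_0$ is locally Lipschitz in $x$, $F$ is $C^1$ in $x$, and $U(t)$ is compact and convex. It also holds for the relaxation, by convex combinations of $2n+1$ control values, of any problem with compact $U(t)$ and with $f$ and $\nabla_xf$ continuous in $(x,u)$.

By (H1), $f$ is jointly measurable. So is the relation $\zeta\in\operatorname{co}\partial_x\mathcal H(t,x,p,u)$, since it is expressed by countably many Clarke directional derivatives, each an upper limit over rational points. We use these facts together with the measurable projection theorem and Aumann's selection theorem.

### 2.5 The maximum principle

An *adjoint arc* along a process $(\bar x,\bar u)$ is a function
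$$p(t)=p_0-\int_S^t\zeta(s)\,ds+\int_{[S,t]}\gamma\,d\mu,\tag{1}$$
where $\mu$ is a measure, $\zeta$ is integrable, $\gamma$ is Borel, and
$$\zeta(t)\in\operatorname{co}\partial_x\mathcal H(t,\bar x(t),p(t),\bar u(t))\ \text{ a.e.},\qquad\gamma(t)\in\partial_x^>h(t,\bar x(t))\ \ \mu\text{-a.e.}\tag{2}$$
Its *gap* is
$$\mathcal G=\int_S^TE(t,\bar x(t),p(t),\bar u(t))\,dt\in[0,\infty].$$
The maximum condition is the equality $\mathcal G=0$.

A *multiplier* along a feasible process is an adjoint arc together with $\lambda\in\{0,1\}$ and $\omega\in\mathbb R^k$ such that
$$(p_0,-p(T))\in\lambda\,\partial(\omega\cdot g)(\bar x(S),\bar x(T))+N_C(\bar x(S),\bar x(T)),\tag{3}$$
$$\omega\ge0,\qquad|\omega|=1,\qquad\lambda+|p_0|+\|\mu\|>0.\tag{4}$$
A feasible process is an *extremal* if it has a multiplier with zero gap. It is a *normal extremal* if this is possible with $\lambda=1$.

For $k=1$ these are the conditions of [17, Theorem 9.3.1], and for $h\equiv-1$ those of [5, Theorem 1]. Under the Lipschitz hypotheses of those theorems, the nontriviality conditions agree by Gronwall's lemma. We use the conditions only as a definition.

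### 2.6 More definitions

Let $C_0$ be the closure of the projection of $C$ on the first factor. We use the variable
$$z=(x,\bar x,x_0,\bar x_0,p_0,p,m)\in Z:=(\mathbb R^n)^6\times[0,\infty)$$
and the closed set
$$Z_0=\{z:\ x=x_0\in C_0,\ \bar x=\bar x_0\in C_0,\ p=p_0,\ m=0\}.$$

Let $\mathcal T$ be the set of $(z,\lambda,\omega)\in Z\times\{0,1\}\times\mathbb R^k$ such that $(x_0,x)\in C$, $(\bar x_0,\bar x)\in C$ and
$$(p_0,-p)\in\lambda\,\partial(\omega\cdot g)(\bar x_0,\bar x)+N_C(\bar x_0,\bar x),\qquad\omega\ge0,\quad|\omega|=1,\quad\lambda+|p_0|+m>0.$$
Put
$$\mathcal D=\{z:\ g(x_0,x)\lneqq g(\bar x_0,\bar x)\text{ and }(z,\lambda,\omega)\in\mathcal T\text{ for some }\lambda,\omega\},$$
and define $\mathcal D_1$ in the same way with $\lambda=1$. These finite dimensional sets depend only on $g$ and $C$.

A *comparison* consists of two processes $(x,u)$ and $(\bar x,\bar u)$, both starting in $C_0$ and satisfying the state constraint, and of an adjoint arc along the second. Its *record* is
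$$(x(T),\bar x(T),x(S),\bar x(S),p_0,p(T),\|\mu\|)\in Z.$$
By the definitions, a dominated extremal exists if, and only if, some comparison with zero gap has its record in $\mathcal D$. The same holds for normal extremals and $\mathcal D_1$.

We finally express the notions of [5] in terms of the gap. Let $h\equiv-1$. Integration by parts, as in the proof of [5, Theorem 7], and measurable selection show that the infimum of the functional $\mathcal J_\alpha$ of [5] over the admissible $(\eta,\xi)$ is $-\mathcal G/\alpha$, for $0<\alpha<1$. Hence MP-pseudoinvexity [5, Definition 2] says that $\mathcal G>0$ for every multiplier along a dominated process. When gaps are finite, as under (H3), MP-invexity [5, Definition 4] says that
$$\omega\cdot g(\bar x(S),\bar x(T))-\omega\cdot g(x(S),x(T))\le\mathcal G\tag{5}$$
for all feasible $(x,u)$, $(\bar x,\bar u)$ and all multipliers along $(\bar x,\bar u)$. We take (5) as the definition of MP-invexity when there is a state constraint.

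## 3 Pointwise MP-pseudoinvexity and sufficient optimality conditions

### 3.1 The fixed time case

We begin with two technical results, stated for an abstract system because they will be used three times.

Let $z=(y,q,m)\in\mathbb R^{n_1}\times\mathbb R^{n_2}\times\mathbb R=\mathbb R^N$, let $Z=\{m\ge0\}$, and let $Z_0\subset Z$ be closed. For each $t$, let $\Gamma(t)$ be a set of triples $(z,v,e)\in\mathbb R^N\times\mathbb R^N\times[0,\infty)$ in which the last component of $v$ is zero. Let $G(t,y)\subset\mathbb R^{n_2}$.

A *path* from $(t,z)$ to $z^*$ is a function
$$z(s)=z+\int_t^sv(s')\,ds'+\int_{[t,s]}(0,\gamma,1)\,d\mu,\qquad s\in[t,T],$$
such that $z(T)=z^*$, $\gamma(s)\in G(s,y(s))$ $\mu$-a.e., and $(z(s),v(s),e(s))\in\Gamma(s)$ a.e. for a measurable function $e$. Its *cost* is $\int_t^Te\,ds$.

A *subsolution* is a regular function $W$ such that
$$W(S,\cdot)\le0\quad\text{on }Z_0,\tag{6}$$
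$$W_t+W_z\cdot v\le e\quad\text{for a.e. }t\text{ and all }(z,v,e)\in\Gamma(t)\text{ with }z\in Z,\tag{7}$$
$$W_q\cdot\gamma+W_m\le0\quad\text{for all }t,\ z\in Z\text{ and }\gamma\in G(t,y).\tag{8}$$

**Lemma 1** *If $W$ is a subsolution, every path from $\{S\}\times Z_0$ to $z^*$ has cost at least $W(T,z^*)$.*

*Proof* Write $z(S-)$ for the starting point of the path, and put
$$\widehat W_z(s)=\int_0^1W_z\big(s,(1-\vartheta)z(s-)+\vartheta z(s)\big)\,d\vartheta.$$
Then
$$W(T,z^*)-W(S,z(S-))=\int_S^TW_t(s,z(s))\,ds+\int_{[S,T]}\widehat W_z\cdot dz.$$
For $W\in C^1$ this is the chain rule for functions of bounded variation [1, Theorem 3.96]. The general case follows by extending $W$ constantly outside $[S,T]$ and mollifying in $t$. Indeed, $W$ and $W_z$ then converge locally uniformly, and $W_t$ converges in $L^1([S,T];C(RB))$ for each $R$.

The component $y$ does not jump, so (8) gives $\widehat W_z\cdot(0,\gamma,1)\le0$ $\mu$-a.e. Also $\widehat W_z(s)=W_z(s,z(s))$ outside a countable set. The conclusion follows from (6) and (7). □

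For the converse we assume the following.

**(A1)** For a.e. $t$, the set $\Gamma(t)$ is closed and its sections at fixed $z$ are convex. The graph of $\Gamma$ is the projection, along finitely many real variables, of an $\mathcal L\times\mathcal B$ measurable set. For each $R$ there is an integrable bound on $|v|$ for $(z,v,e)\in\Gamma(t)$, $|z|\le R$.

**(A2)** $G$ has a closed graph and convex, possibly empty, values, and is bounded on bounded sets.

**(A3)** For each $z^*\in Z$, the set of $z\in Z$ such that a path leads from some $(t,z)$ to $z^*$ is bounded.

**Proposition 1** *Assume (A1)–(A3).*

*(a) Let $z^*\in Z$ and $M\ge0$. If no path from $\{S\}\times Z_0$ to $z^*$ has cost at most $M$, there is a subsolution $W\ge0$ with $W(T,z^*)>M$.*

*(b) There is a subsolution $W\ge0$, of class $C^\infty$ in $z$, such that $W(T,z^*)>0$ for every $z^*\in Z$ that is not reached from $\{S\}\times Z_0$ by a path of zero cost.*

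*Proof* **Step 1: a penalized problem.** By (A3), choose $R$ such that no path to $z^*$ starts at a point of $Z$ with $|z|\ge R$. Let $\Gamma_R(t)$ be the part of $\Gamma(t)$ where $|z|\le R$, and let $G_R$ be the compact part of the graph of $G$ where $|y|\le R$. Fix an integrable $c\ge1$ with $|v|\le c(t)$ on $\Gamma_R(t)$, and a bound $\beta$ for $|\gamma|$ on $G_R$.

A *chain* from $(t,z)\in[S,T]\times\mathbb R^N$ is a function
$$z(s)=z+\int_t^sv(s')\,ds'+\sum_{t_j\le s}\alpha_j(0,\gamma_j,1),\qquad s\in[t,T].$$
Here $v$ is measurable, has zero last component and satisfies $|v|\le c$. There are finitely many jumps, with $\alpha_j>0$, $|\gamma_j|\le\beta$ and times $t_j\in[t,T]$ that need not be distinct. If $G_R$ is empty, no jumps are allowed.

For $0<\delta\le1$ put $\pi_\delta(d)=(d-\delta)^+/\delta$ and
$$\rho_\delta(s,z,v)=\min\Big\{\frac1\delta,\ \inf_{(z',v',e)\in\Gamma_R(s)}\big[e+\pi_\delta(|z-z'|+|v-v'|)\big]\Big\}.$$
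This function is measurable in $s$ by the projection theorem, and $1/\delta$-Lipschitz in $z$ and in $v$. Let $w_\delta(t,z)$ be the infimum, over chains from $(t,z)$, of
$$J_\delta=\int_t^T\rho_\delta(s,z(s),v(s))\,ds+\max_j\pi_\delta\big(\operatorname{dist}((t_j,y(t_j),\gamma_j),G_R)\big)+\pi_\delta(|z(T)-z^*|),$$
an empty maximum being zero. Then $w_\delta$ is finite and nonnegative, and it increases as $\delta$ decreases.

**Step 2: continuity.** With $L=(T-S+3)/\delta$ and $t\le t'$,
$$|w_\delta(t,z)-w_\delta(t',z')|\le L\Big(|z-z'|+\int_t^{t'}c\,ds\Big).\tag{9}$$
The estimate in $z$ follows by translating chains.

For the estimate in $t$, put $I=\int_t^{t'}c\,ds\ge t'-t$. A chain from $(t',z)$ can be preceded by a rest on $[t,t']$, which adds at most $I/\delta$ to $J_\delta$. Conversely, given a chain from $(t,z)$, keep $v$ on $[t',T]$ and postpone to $t'$ all earlier jumps. This gives a chain from $(t',z)$ that differs from the old one on $[t',T]$ by a constant of norm at most $I$. Each triple $(t_j,y(t_j),\gamma_j)$ moves by at most $2I$. Thus $J_\delta$ increases by at most $LI$.

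**Step 3: passage to the limit.** We claim that if $w_\delta(t,z)\le M$ for all $\delta$, then a path of cost at most $M$ leads from $(t,z)$ to $z^*$.

Choose chains $z_i$ from $(t,z)$ with $J_{1/i}\le M+1/i$. Then $z_i(T)\to z^*$, and the distances of their jump triples to $G_R$ tend uniformly to zero. Let $\nu_i$ be the measure on $[t,T]\times\beta B$ that puts mass $\alpha_j$ at each $(t_j,\gamma_j)$ of the $i$th chain. Its total mass is $m_i(T)-m$, which is bounded. Along a subsequence, $\nu_i\to\nu$ weakly$^*$ and $v_i\to v$ weakly in $L^1$. In particular, $y_i$ converges uniformly to a function $y$.

The support of $\nu$ lies in $\{(s,\gamma):(s,y(s),\gamma)\in G_R\}$. Let $\mu$ be the first marginal of $\nu$, and let $\gamma(s)$ be the barycentre of its conditional measure at $s$. By convexity, $\gamma(s)\in G(s,y(s))$ $\mu$-a.e. Define $z(\cdot)$ from $z,v,\gamma,\mu$ by the formula for a path. Then $z(T)=z^*$, and $z_i(s)\to z(s)$ whenever $s$ is not an atom of $\mu$.

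Put
$$\ell(s,v')=\min\{e:(z(s),v',e)\in\Gamma_R(s)\},\qquad\min\emptyset=\infty.$$
For a.e. $s$ this is a nonnegative, convex and lower semicontinuous function of $v'$. Since $\Gamma_R(s)$ is closed, $\ell(s,v(s))=\lim_{\delta\to0}\rho_\delta(s,z(s),v(s))$, which is measurable. Let $r_i(s)=\rho_{1/i}(s,z_i(s),v_i(s))$. Closedness also shows, for a.e. $s$, that
$$\liminf r_i(s)\ge\ell(s,v')\quad\text{along any subsequence for which }v_i(s)\to v'.\tag{10}$$

By Mazur's lemma, there are convex combinations $\tilde v_i$ of $\{v_j:j\ge i\}$ that converge to $v$ a.e. Let $\tilde r_i$ be the same combinations of the $r_j$. Fix $s$ outside the exceptional null sets, and let $A$ be an affine function with $A<\ell(s,\cdot)$ everywhere. The sequence $v_j(s)$ is bounded, so (10) implies $A(v_j(s))\le r_j(s)$ for large $j$. Hence $A(v(s))\le\liminf\tilde r_i(s)$. Taking the supremum over $A$ and applying Fatou's lemma, we get
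$$\int_t^T\ell(s,v(s))\,ds\le M.$$
This proves the claim, with $e(s)=\ell(s,v(s))$.

**Step 4: definition of $W$.** A chain with $J_\delta<M+1$ ends within distance $M+2$ of $z^*$. If it starts at a point with $m\ge-1$, then $\sum\alpha_j\le m^*+M+3$. Hence there is $R'>R$, independent of $\delta$, such that
$$w_\delta(t,z)\ge M+1\quad\text{if }m\ge-1\text{ and }|z|\ge R'.\tag{11}$$

Consider the compact set
$$Q=\{(S,z):z\in Z_0,\ |z|\le R\}\ \cup\ \{(t,z):t\in[S,T],\ z\in Z,\ R\le|z|\le R'+1\}.$$
The open sets $\{w_\delta>M+\delta\}$ increase as $\delta$ decreases, and they cover $Q$ by Step 3. So one of them, with parameter $\delta_0$, contains $Q$. Choose $\delta\le\delta_0/2$ such that this set also contains every $(t,z')$ with $(t,z)\in Q$ and $|z'-z|\le2\delta$.

Let $\kappa$ be a smooth probability density supported in $\delta B$, and define
$$\varphi=(M+\delta_0-w_\delta)^+,\qquad W(t,z)=\int\varphi(t,z-b)\,\kappa(b)\,db.$$
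By the choice of $\delta$ and (11), $W(S,\cdot)=0$ on $Z_0$. For the same reason, $W(t,\cdot)$ vanishes on $z+\delta B$ for all $t$ whenever $z\in Z$ and $|z|\ge R$. Since $w_\delta(T,\cdot)=0$ on $z^*+\delta B$, we have $W(T,z^*)=M+\delta_0$.

By (9), $\varphi$ is absolutely continuous in $t$, with a jointly measurable derivative bounded by $Lc(t)$. Hence $W$ is regular. Each $z$-derivative of $W$ is bounded, and each $z$-derivative of $W_t$ is bounded by a multiple of $c(t)$.

**Step 5: the inequalities.** Only points with $|z|<R$ need attention.

Let $\gamma\in G(t,y)$, $|b|\le\delta$ and $\alpha>0$. A jump by $\alpha(0,\gamma,1)$ from $(t,z-b)$ has its triple within $\delta$ of $G_R$. Putting it in front of a chain therefore leaves $J_\delta$ unchanged. It follows that
$$\varphi(t,z-b+\alpha(0,\gamma,1))\le\varphi(t,z-b).$$
Integration in $b$ and differentiation at $\alpha=0$ give (8).

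Next let $d\in B$ have zero last component, and put $z(s)=z+d\int_t^sc$. Putting the translates of this arc in front of chains, and integrating in $b$, gives
$$W(t',z(t'))-W(t,z)\le\int_t^{t'}\tilde\rho(s,z(s),c(s)d)\,ds,$$
where $\tilde\rho(s,z,v)=\int\rho_\delta(s,z-b,v)\kappa(b)\,db$. Divide by $t'-t$ and let $t'\downarrow t$. At Lebesgue points we obtain
$$W_t(t,z)+W_z(t,z)\cdot c(t)d\le\tilde\rho(t,z,c(t)d).$$
One null set of times serves for a countable dense set of pairs $(z,d)$, and so for all pairs by continuity. If $(z,v,e)\in\Gamma_R(t)$, then $v=c(t)d$ for one such $d$, and $\rho_\delta(t,z-b,v)\le e$ for $|b|\le\delta$. This proves (7) and completes (a).

**Step 6: summation.** Apply (a) with $M=0$ to each point described in (b). By Lindelöf's theorem, countably many of the resulting open sets $\{W_i(T,\cdot)>0\}$ cover all these points.

Choose $\varepsilon_i>0$ with $\sum\varepsilon_i\le1$, so small that the $z$-derivatives of order at most $i$ of $\varepsilon_iW_i$ are bounded by $2^{-i}$, and those of $\varepsilon_i(W_i)_t$ by a function with integral at most $2^{-i}$. Then $W=\sum\varepsilon_iW_i$ is regular and $C^\infty$ in $z$. It satisfies (6) and (8), and it satisfies (7) because $e\ge0$. □

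We now return to (MCP) and the notation of Sect. 2.6.

**Definition 1** A regular function $W(t,z)$ is a *kernel* for (MCP) if it has the following properties. In (K2) and (K3), $z$ ranges over the points of $Z$ with $h(t,x)\le0$ and $h(t,\bar x)\le0$.

**(K1)** $W(S,\cdot)\le0$ on $Z_0$.

**(K2)** For a.e. $t$, all $z$, all $u,\bar u\in U(t)$ and all $\zeta\in\operatorname{co}\partial_x\mathcal H(t,\bar x,p,\bar u)$,
$$W_t+W_x\cdot f(t,x,u)+W_{\bar x}\cdot f(t,\bar x,\bar u)-W_p\cdot\zeta\le E(t,\bar x,p,\bar u).$$

**(K3)** For all $t$, all $z$ and all $\gamma\in\partial_x^>h(t,\bar x)$, one has $W_p\cdot\gamma+W_m\le0$.

(MCP) is *pointwise MP-pseudoinvex* if it has a kernel with $W(T,\cdot)>0$ on $\mathcal D$. It is *normal pointwise MP-pseudoinvex* if it has a kernel with $W(T,\cdot)>0$ on $\mathcal D_1$.

When $f=A(t)x+b(t,u)$ and $h(t,\cdot)$ is convex, the function $p\cdot(x-\bar x)-p_0\cdot(x_0-\bar x_0)$ is a kernel. This is the pairing that is differentiated in Mangasarian's argument.

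**Theorem 1** *If $W$ is a kernel, every comparison with record $z$ and gap $\mathcal G$ satisfies*
$$W(T,z)\le\mathcal G.\tag{12}$$
*Consequently, if (MCP) is (normal) pointwise MP-pseudoinvex, every (normal) extremal is Pareto optimal.*

*Proof* Take $y=(x,\bar x,x_0,\bar x_0,p_0)$ and $q=p$. Where $h(t,x)\le0$ and $h(t,\bar x)\le0$, let $G(t,y)=\partial_x^>h(t,\bar x)$, and let $\Gamma(t)$ contain the triples with
$$v=(v_1,v_2,0,0,0,-\zeta,0),\qquad e=H(t,\bar x,p)-p\cdot v_2<\infty,\tag{13}$$
where $v_1\in f(t,x,U(t))$ and $(v_2,\zeta)\in V(t,\bar x,p)$. Elsewhere, let $G$ and the sections of $\Gamma$ be empty.

Kernels are exactly the subsolutions of this system. A comparison with finite gap gives the path
$$t\mapsto(x(t),\bar x(t),x(S),\bar x(S),p_0,p(t),\mu([S,t]))$$
from $\{S\}\times Z_0$ to its record, with cost $\mathcal G$. So (12) follows from Lemma 1. A dominated (normal) extremal would give a comparison with $\mathcal G=0$ and $W(T,z)>0$, which is impossible. □

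The next theorem provides the converse.

**Theorem 2** *Assume (H3) and (H4). There is a kernel $W\ge0$, of class $C^\infty$ in $z$ and depending only on $f$, $U$, $h$ and $C_0$, such that for $z\in Z$*
$$W(T,z)=0\iff z\text{ is the record of a comparison with zero gap}.$$

*Proof* Use the system (13) with $\operatorname{co}V$ in place of $V$. Its subsolutions are kernels. We verify the hypotheses of Proposition 1.

By (H3), $H$ is finite, measurable in $t$ and continuous in $(x,p)$. For $|\bar x|\le R$, the elements of $V(t,\bar x,p)$ satisfy
$$|v_2|\le c(t)(1+R),\qquad|\zeta|\le k_{R+1}(t)|p|.\tag{14}$$
These bounds, (H4) and Carathéodory's theorem show that $\operatorname{co}V(t,\cdot,\cdot)$ has a closed graph. Recall that $f(t,\cdot,U(t))$ has a closed graph and convex values. Since $e$ is affine in $v_2$, the set $\Gamma(t)$ is closed and has convex sections. Writing the points of $\operatorname{co}V$ as combinations of $2n+1$ points of $V$ exhibits the graph of $\Gamma$ as a projection of a measurable set. Thus (A1) holds. Condition (A2) follows from Sect. 2.2 and the continuity of $h$.

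Consider a path that starts in $Z$ and ends at $z^*$. The variables $x_0,\bar x_0,p_0$ are constant, and $0\le m\le m^*$, $\|\mu\|\le m^*$. Gronwall's lemma, applied backwards from $T$, bounds $x$ and $\bar x$ in terms of $z^*$. This bounds $\gamma$. A second application, using (14), bounds $p$. So (A3) holds.

Let $W$ be given by Proposition 1(b). By (12), $W(T,\cdot)$ vanishes at the records of comparisons with zero gap.

Conversely, if $W(T,z)=0$, a path of zero cost leads from $\{S\}\times Z_0$ to $z$. Along it $p\cdot v_2=H$ a.e. Hence $(v_2,\zeta)$ is a convex combination of points of $V$ that all attain $H$, and it belongs to $V$ by (H4). Aumann's theorem provides controls $u$ and $\bar u$ that generate $x$ and $\bar x$ and satisfy (2). The state constraints hold a.e., hence everywhere by continuity. We have obtained a comparison with record $z$ and zero gap. □

**Corollary 1** *Assume (H3) and (H4). Every (normal) extremal of (MCP) is Pareto optimal if, and only if, (MCP) is (normal) pointwise MP-pseudoinvex.*

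*Proof* One implication is Theorem 1. If every extremal is Pareto optimal, no comparison with zero gap has its record in $\mathcal D$. So the kernel of Theorem 2 is positive on $\{T\}\times\mathcal D$. The normal case is the same with $\mathcal D_1$. □

In particular, under (H3) and (H4), the MP-pseudoinvexity of [5, Definition 2] is equivalent to the pointwise condition.

*Remark 1* The same proof characterizes weak Pareto optimality if $\lneqq$ is replaced by $<$ in $\mathcal D$. Moreover, (12) makes sufficiency stable. For a pointwise MP-pseudoinvex problem, the gaps of all comparisons with records in a given compact subset of $\mathcal D$ are bounded away from zero.

*Example 1* Let $n=1$ and $C=\{x^\circ\}\times I$, where $I$ is a closed interval. Let each $g_j$ be a strictly convex function of $x(T)$, and let $h(t,\cdot)$ be convex. Suppose that $f(t,\cdot,u)$ is $k(t)$-Lipschitz with $k$ integrable. No convexity is imposed on $f$ or $U$.

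Take a smooth $\chi$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$ and satisfies $0\le\chi'\le1$. Put
$$W=\chi\big(a(t)\,p\,(x-\bar x)\big),\qquad a(t)=\exp\Big(-2\int_S^tk\Big).$$
Condition (K1) is clear. Condition (K3) follows from $\gamma(x-\bar x)\le h(t,x)-h(t,\bar x)\le0$, as $h(t,\bar x)=0$ whenever it applies. The left side of (K2) vanishes unless $p(x-\bar x)>0$. In that case it equals
$$\chi'a\,\big[-2k|p||x-\bar x|+pf(t,x,u)-pf(t,\bar x,\bar u)-\zeta(x-\bar x)\big],$$
which is at most $\chi'a\,p\,[f(t,\bar x,u)-f(t,\bar x,\bar u)]\le E$.

At a point of $\mathcal D_1$ we have $x\ne\bar x$ and $-p\in\partial(\omega\cdot g)(\bar x)+N_I(\bar x)$. Strict convexity gives $p(x-\bar x)>0$, so $W(T,z)>0$. By Theorem 1, every normal extremal is Pareto optimal, even if some weights vanish. No extremal had to be computed.

### 3.2 The free time case

Let $f$, $U$ and $h$ be independent of $t$. Problem (FCP) is to minimize $g(x(0),x(\tau))$ over all $\tau>0$ and all feasible processes on $[0,\tau]$. By adjoining time as a state variable, this covers problems in which both end times are free and enter $g$ and $C$, the set $U$ is constant, and $f$ and $h$ are locally Lipschitz in $(t,x)$. The hypotheses then refer to the enlarged state.

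An *extremal* of (FCP) on $[0,\bar\tau]$ is a feasible process that has a multiplier with zero gap satisfying the usual free time condition
$$H(\bar x(t),p(t))=0\quad\text{a.e.}$$
A *free time kernel* is a regular function $W(t,z,\tau,\bar\tau)$, $t\in[0,1]$, that satisfies Definition 1 on $[0,1]$ for all $\tau,\bar\tau\ge0$, with the inequality in (K2) replaced by
$$W_t+\tau\,W_x\cdot f(x,u)+\bar\tau\,\big[W_{\bar x}\cdot f(\bar x,\bar u)-W_p\cdot\zeta\big]\le E(\bar x,p,\bar u)+|H(\bar x,p)|.$$

**Theorem 3** *If some free time kernel satisfies $W(1,\cdot)>0$ on $\mathcal D\times(0,\infty)^2$, then every extremal of (FCP) is Pareto optimal. Under (H3) and (H4), the converse holds. The same statements are true for normal extremals and $\mathcal D_1$.*

*Proof* Adjoin $\tau$ and $\bar\tau$ to $y$, with zero velocities, and take $Z_0\times[0,\infty)^2$ as initial set. For $\tau,\bar\tau\ge0$, modify (13) by multiplying $v_1$ by $\tau$, multiplying the components $v_2$ and $-\zeta$ of $v$ by $\bar\tau$, and setting
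$$e=H(\bar x,p)-p\cdot v_2+|H(\bar x,p)|.$$

Suppose that a feasible process on $[0,\tau]$ dominates an extremal on $[0,\bar\tau]$. Rescale each to $[0,1]$, replacing $\mu$ by its image, which has the same mass. This gives a path of zero cost ending in $\mathcal D\times(0,\infty)^2$. Lemma 1 yields the first assertion.

For the converse, replace $V$ by $\operatorname{co}V$. Conditions (A1)–(A3) are checked as in Theorem 2. Closedness uses the local bounds on $v_1,v_2,\zeta$, and the Gronwall estimates use the constancy of $\tau$ and $\bar\tau$ along a path.

Consider a path of zero cost from the initial set, with $\tau,\bar\tau>0$. Along it $p\cdot v_2=H=0$ a.e. Selecting controls as in Theorem 2 and undoing the rescaling gives a process on $[0,\tau]$, and a process on $[0,\bar\tau]$ with an adjoint arc of zero gap along which $H=0$. If the path ended in $\mathcal D\times(0,\infty)^2$, the second process would be a dominated extremal. Thus Proposition 1(b) gives the required kernel. The normal case is identical. □

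### 3.3 The general case

We now allow nonconvex velocity sets and unbounded control sets in (MCP). Consider the following hypothesis.

**(H5)** For a.e. $t$, the set $U(t)$ is closed, $f(t,\cdot,\cdot)$ is continuous, and $\operatorname{co}\partial_x\mathcal H(t,\cdot,\cdot,\cdot)$ has a closed graph. For every $R'>0$, (H3) holds with $U(t)\cap R'B$ in place of $U(t)$.

It holds, for instance, if the sets $U(t)$ are closed, $f$ is $C^1$, and $|f(t,x,u)|\le c(u)(1+|x|)$ with $c$ continuous.

An *extended kernel* is a regular function $W(t,z,u,\bar u,\sigma)$ with the following properties, in which $\sigma\ge0$.

- It satisfies (K1) for $\sigma=0$, and (K3) for all $\sigma$, at all $(u,\bar u)\in\mathbb R^{2r}$.
- It satisfies (K2), its derivatives being evaluated at the same $(u,\bar u)$ that occurs there.
- It satisfies $W_\sigma+|W_{(u,\bar u)}|\le0$ for all $t$, $z\in Z$, $(u,\bar u)$ and $\sigma$.

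**Theorem 4** *Assume (H5). The following are equivalent.*

*(i) No extremal with a control of bounded variation is dominated by a feasible process with a control of bounded variation.*

*(ii) Some extended kernel is positive whenever $t=T$, $z\in\mathcal D$ and $\sigma\ge0$.*

*Proof* Keep $y$ and $G$ as in Theorem 1. Take $q=(p,m,u,\bar u)$, and let $m+\sigma$ be the last variable of the abstract system. The new jump set is
$$\widetilde G(t,y)=\operatorname{co}\Big(\{(\gamma,1,0):\gamma\in G(t,y)\}\cup\{(0,0,d):d\in\mathbb R^{2r},\ |d|\le1\}\Big).$$
Let $\Gamma(t)$ require both state constraints and $u,\bar u\in U(t)$. The velocities of $x,\bar x,p$ are $f(t,x,u)$, $f(t,\bar x,\bar u)$ and $-\zeta$, with $\zeta\in\operatorname{co}\partial_x\mathcal H(t,\bar x,p,\bar u)$. The other velocities are zero, and $e\ge E(t,\bar x,p,\bar u)$. The initial set is given by $z\in Z_0$ and $\sigma=0$.

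Take a comparison with zero gap and controls of bounded variation, chosen right continuous. It gives a path of zero cost driven by the measure $\mu+|d(u,\bar u)|$, along which $m,\sigma\ge0$. The proof of Lemma 1 applies to this path and shows that (ii) implies (i).

Conversely, consider a path of zero cost from the initial set, driven by a measure $\nu$. Its jump direction has the form $(\vartheta\gamma,\vartheta,(1-\vartheta)d)$, where $0\le\vartheta\le1$, $|d|\le1$, and $\gamma\in G$ wherever $\vartheta>0$. With $d\mu=\vartheta\,d\nu$, the path is a comparison with zero gap and controls of bounded variation. Under (i), it cannot end with $z\in\mathcal D$. So (ii) follows from Proposition 1(b), once its hypotheses are checked.

The sections of $\Gamma(t)$ are convex, because the controls are now state variables. The function $E$ is lower semicontinuous in $(\bar x,p,\bar u)$. It is jointly measurable, since $H$ is the supremum of $\mathcal H$ over a countable dense family of measurable selections of $U$. With (H5), this gives (A1). Condition (A2) is inherited from $G$. Finally, the terminal value of $m+\sigma$ bounds $\|\nu\|$. So the terminal point bounds $m$, $u$ and $\bar u$ along the path, and the estimates of Theorem 2 then give (A3). □

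For measurable controls the situation is different. Recall that a subset of a Polish space $X$ is *analytic* if it is the projection of a Borel subset of $X\times\mathcal W$ for some Polish space $\mathcal W$. Continuous preimages of analytic sets are analytic.

A *tree* is a set of finite sequences of positive integers that is closed under taking initial segments. Trees form a compact metrizable space in the product topology. The set of trees with an infinite branch is complete analytic [10, Theorem 27.1], so its complement is not analytic. The coding of trees used below goes back to Hurewicz; see [10, Sect. 27].

**Theorem 5** *Let $U=U_1\times[-1,1]$, where $U_1=\{-1,1\}$ or $U_1=[0,\infty)$. Let $[S,T]=[0,1]$, $n=4$, $k=1$, $h\equiv-1$ and $C=(\mathbb R\times\{0\}^3)\times\mathbb R^4$. There is a $C^\infty$ function $f$, affine in $u$, such that*
$$\mathcal S=\{g\in C^\infty(\mathbb R^4):\ \text{every extremal for the cost }g(x(1))\text{ is optimal}\}$$
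*is not analytic in the Fréchet space $C^\infty(\mathbb R^4)$. The system satisfies (H3) in the first case, (H4) in the second, and (H5) in both.*

*Proof* Call a function *admissible* if it is absolutely continuous with derivative in $U_1$ a.e. Choose admissible functions $Y_i$ on $[0,1]$, with $Y_i(0)=0$, that converge uniformly to a function $Y_\infty$ that is not admissible. In the first case take $Y_i(t)=\operatorname{dist}(t,i^{-1}\mathbb Z)$ and $Y_\infty=0$. In the second take the Cantor function and its usual piecewise linear approximations. Extend all these functions constantly on each side of $[0,1]$.

Identify the Cantor set $K\subset\mathbb R$ with the set of binary sequences. For $\theta\in K$, let $n_j(\theta)$ be the position of its $j$th digit 1, or $\infty$ if there is none, and put $n_0=0$. Each $n_j:K\to\mathbb N\cup\{\infty\}$ is continuous. Therefore
$$X_\theta(t)=\sum_{j\ge1}2^{-j}\,Y_{n_j(\theta)}\big(2^j(t-1+2^{1-j})\big)$$
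is continuous on $K\times[0,1]$, with $X_\theta(0)=0$. The $j$th term varies only on $[1-2^{1-j},1-2^{-j}]$, and its variation is at most $2^{-j}$. Hence $X_\theta$ is admissible exactly when all the $n_j(\theta)$ are finite.

Choose a smooth $\phi\ge0$ on $\mathbb R^3$, bounded together with its derivatives, whose zero set is the compact set $\{(t,\theta,X_\theta(t)):t\in[0,1],\ \theta\in K\}$. The system is
$$\dot x_1=0,\qquad\dot x_2=u_1,\qquad\dot x_3=\phi(t,x_1,x_2),\qquad\dot x_4=u_2.$$
The assertions about (H3)–(H5) are immediate.

For a nonempty sequence $s=(s_1,\dots,s_l)$ of positive integers, the set
$$K_s=\{\theta\in K:\ n_j(\theta)=s_1+\dots+s_j\text{ for }j\le l\}$$
is open and closed in $K$. Take $b_s\in C_c^\infty(\mathbb R)$, $b_s\ge0$, positive on $K_s$ and zero on $K\setminus K_s$. Scale these functions so that $\sum_sb_s$ converges absolutely in every $C^j$ norm. For a tree $\mathfrak t$ put
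$$\psi_{\mathfrak t}=\sum_{s\notin\mathfrak t}b_s,\qquad g_{\mathfrak t}(x)=x_4^3+\big(x_3+\psi_{\mathfrak t}(x_1)\big)(x_4+1).$$
The map $\mathfrak t\mapsto g_{\mathfrak t}$ is continuous. If all the $n_j(\theta)$ are finite, then $\psi_{\mathfrak t}(\theta)=0$ exactly when $(n_j-n_{j-1})_{j\ge1}$ is a branch of $\mathfrak t$. Consequently,
$$\mathfrak t\text{ has an infinite branch}\iff\psi_{\mathfrak t}(\theta)=0\text{ for some }\theta\in K\text{ with }X_\theta\text{ admissible}.\tag{15}$$

Feasible processes satisfy $x_3(1)\ge0$ and $|x_4(1)|\le1$. So the minimum of $g_{\mathfrak t}$ is $-1$, attained exactly when $x_4(1)=-1$. The right endpoint is free, so every extremal is normal, and $p_4$ is the constant
$$-\big(3x_4(1)^2+x_3(1)+\psi_{\mathfrak t}(x_1(1))\big)\le0.$$
If $p_4<0$, then $u_2=-1$ a.e. and the extremal is optimal. A nonoptimal extremal thus has $x_3(1)=0$ and $\psi_{\mathfrak t}(\theta)=0$, where $\theta=x_1$. The first equality forces $\theta\in K$ and $x_2=X_\theta$. By (15), $\mathfrak t$ has an infinite branch.

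Conversely, given $\theta$ as in (15), the arc $(\theta,X_\theta,0,0)$ is a feasible trajectory of cost $0$, so it is not optimal. The gradients of the nonnegative functions $\phi$ and $\psi_{\mathfrak t}$ vanish along it. It is therefore an extremal, with $\lambda=1$ and $p\equiv(0,0,-1,0)$.

Thus the preimage of $\mathcal S$ under $\mathfrak t\mapsto g_{\mathfrak t}$ is the set of trees without infinite branches. Hence $\mathcal S$ is not analytic. □

For these systems, no criterion of the form "there is $W\in\mathcal W$ with $(g,W)\in\mathcal R$", where $\mathcal W$ is Polish and $\mathcal R$ is Borel, characterizes sufficiency.

In particular, Corollary 1 fails for both. Otherwise $\mathcal S$ would be the set of $g$ for which $\mathcal D$ lies in the fixed open set $\bigcup_W\{W(T,\cdot)>0\}$, the union being over all kernels. That set of $g$ is a $G_\delta$, because $\mathcal D$ is a countable union of compact sets that depend upper semicontinuously on $g$.

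## 4 Pointwise invexity and scalarization

For $0\ne\omega\ge0$, let (P($\omega$)) be the problem of minimizing $\omega\cdot g$ over the feasible processes of (MCP). Put
$$\Delta(z,\omega)=\omega\cdot g(\bar x_0,\bar x)-\omega\cdot g(x_0,x).$$

**Theorem 6** *Assume (H3) and (H4).*

*(a) Every normal extremal with weight $\omega$ solves (P($\omega$)) if, and only if, some kernel satisfies $W(T,z)>0$ whenever $(z,1,\omega)\in\mathcal T$ and $\Delta(z,\omega)>0$.*

*(b) Suppose also that $V$ is convex valued. Then (MCP) is MP-invex if, and only if, for every compact $\mathcal K\subset\mathcal T$ and every $\varepsilon>0$ there is a kernel with*
$$W(T,z)\ge\Delta(z,\omega)-\varepsilon\quad\text{for all }(z,\lambda,\omega)\in\mathcal K.$$

*Proof* (a) A normal extremal that fails to solve its weighted problem amounts to a comparison with zero gap whose record satisfies $(z,1,\omega)\in\mathcal T$ and $\Delta(z,\omega)>0$. Apply Theorems 1 and 2.

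(b) If the kernels exist, take $\mathcal K$ to be a single point, use (12) and let $\varepsilon\to0$. This gives (5).

Conversely, assume (5), and let $(z,\lambda,\omega)\in\mathcal K$. Since $V=\operatorname{co}V$, measurable selection turns each path of the system (13) from $\{S\}\times Z_0$ to $z$ into a comparison whose gap is the cost of the path. By (5), this cost is at least $\Delta(z,\omega)$. Hence there is a kernel with
$$W(T,z)>\Delta(z,\omega)-\varepsilon/2.$$
Indeed, we take $W=0$ if the right side is negative and use Proposition 1(a) otherwise.

By continuity and compactness, finitely many kernels $W_1,\dots,W_l$ satisfy $\max_iW_i(T,\cdot)>\Delta-\varepsilon/2$ on $\mathcal K$. For $a>0$ put
$$W=a\log\Big(\frac1l\sum_{i=1}^le^{W_i/a}\Big).$$
This function is regular and lies between $\max_iW_i-a\log l$ and $\max_iW_i$. At each point, $(W_t,W_z)$ is a convex combination of the corresponding derivatives of the $W_i$. So $W$ is a kernel, and it has the required property when $a\log l\le\varepsilon/2$. □

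The concluding section of [5] describes the MP-invex problems as the largest class for which scalarization is exact. The next example shows that the class in (a) contains other problems.

*Example 2* Minimize $(-e^{-x(1)},\,x(1))$ subject to $\dot x=u\in[-1,1]$ on $[0,1]$ and $x(0)=0$.

Every multiplier has $p<0$, so the only extremal is $u\equiv-1$. It is also the only weak Pareto optimal process and the only solution of each (P($\omega$)). Thus scalarization is exact.

Now take $\bar u\equiv1$, $u\equiv-1$ and $\omega=(1,0)$. The gap is $2/e$, while the left side of (5) is $e-1/e>2/e$. So the problem is not MP-invex. It also fails Definition 3 of [5]: for $\alpha=1/2$, that definition would require $\eta(1)\ge-4$ and $1/e-e\ge\eta(1)/e$, which are incompatible.

## 5 Conclusion

Under (H3) and (H4), the sufficiency of the maximum principle in a nonsmooth multiobjective problem with state constraints is equivalent to pointwise inequalities for one scalar function of finitely many variables. This holds with fixed time, and with free time when the time dependence is Lipschitz and the control set is constant. Under (H5), the fixed time equivalence holds without convexity for controls of bounded variation. Theorem 5 shows that no characterization of this kind covers measurable controls in the full generality of [5].

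The kernels given by the converse theorems come from value functions and are not explicit in general. We have not treated free time problems with merely measurable time dependence, and we do not know whether the obstruction of Theorem 5 persists for real analytic data.
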